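# The Price of Tuning an Auxiliary Variable Method and Its Application to Parallel Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary variable methods such as parallel tempering are efficient only when their auxiliary distributions are well chosen. Adaptive algorithms make this choice during the run, but their convergence theorems do not compare the result with the best choice. In this paper we determine the price of that comparison for an arbitrary family of auxiliary distributions with bounded density ratios. It is governed by one number, the total sensitivity $S$ of the family. We construct a time-homogeneous reversible chain that has the target as an exact marginal and matches the best mixture of members of the family, up to a factor $O(S\log N)$ in the number of proposals per effective sample. Here $N$ is its number of replicas. A factor of order $S$ is necessary for every family. On finite spaces we also show that an algorithm started from a single point can match the best mixture with polynomial overhead in proposals if and only if $S$ is polynomial. For tempering with energy range $R$, the price is $\sqrt R$ up to a logarithm, and the chain needs no temperature ladder.

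## 1 Introduction

Markov chain Monte Carlo (MCMC) methods sample a target distribution by repeating simple proposals. When the target has several modes, the chain may stay in one of them for an exponentially long time.

Parallel tempering (PT) addresses this difficulty by also sampling flattened versions of the target (Geyer 1991; Hukushima and Nemoto 1996). Simulated tempering, umbrella sampling and multicanonical sampling use auxiliary distributions for the same purpose. Following Araki and Ikeda (2012), we call such algorithms auxiliary variable methods (AVMs).

The user of an AVM has to decide which auxiliary distributions to use, how many, and with what weights. Araki and Ikeda (2012) proposed to learn the parameters of an AVM during the run. Extending Roberts and Rosenthal (2007), they proved that the target marginal converges even if the auxiliary parameters do not. Miasojedow et al. (2013) and Pompe et al. (2020) obtained related theorems on non-compact spaces. These results show that adaptation is valid. They leave open whether one can sample nearly as fast as a user who knows the best parameters.

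For an explicit list of temperatures or cells, weights can be learned by the Wang–Landau algorithm (Wang and Landau 2001; Fort et al. 2015), or one level at a time when the hotter levels already mix rapidly (Ge et al. 2018). A general family has exponentially or infinitely many members and no preferred order. To our knowledge, no criterion has been given for such a family to be tunable.

In this paper we give one. The relevant quantity is the total sensitivity $S$, introduced by Langberg and Schulman (2010) for approximating integrals. It is a worst-case version of the sum of Shtarkov (1987). We prove three main results.

1. There is an exact AVM, with no learning coefficients, that loses only a factor $O(S\log N)$ against the best tuning.
2. For every family, a loss of order $S$ is unavoidable.
3. On a finite space, an adaptive algorithm started from one point loses a factor polynomial in $S$ and in logarithmic size parameters.

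The first result uses the viewpoint of Araki and Ikeda that only the target marginal needs to converge. No mixing assumption is made on members of the family that the best tuning does not use.

Section 2 reviews the PT algorithm and Section 3 gives a self-tuning version. Section 4 extends it to general AVMs, Section 5 states the theorems, and Section 6 concludes. The proofs are in the Appendix.

## 2 Parallel Tempering Algorithm

Let $\pi$ be a target on a standard Borel space $\mathcal X$, not a point mass, and let $p$ be a simple density. The tempered densities $\pi_t\propto\pi^tp^{1-t}$ can be written as
$$
\pi_t(dx)\propto w_t(x)\pi(dx),\qquad w_t(x)=e^{(1-t)U(x)},\qquad 0\le t\le1, \tag{1}
$$
where the energy $U$ is $\log(p/\pi)$ plus a constant. We assume $0\le U\le R$ for a known positive integer $R$. A finite range exists, for example, when $p$ is uniform on a compact support on which $\pi$ is continuous and positive. This is the setting of the PT convergence theorem of Araki and Ikeda (2012).

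The PT algorithm keeps one sample for each inverse temperature of a ladder $1=t_1>\dots>t_L$. With probability $\alpha_r$ it updates all the samples by Metropolis steps. Otherwise it proposes to exchange two neighboring samples. The stationary acceptance probability of an exchange is called the exchange ratio. If $\mathrm{Gap}_{PT}$ is the spectral gap, the number of Metropolis proposals per relaxation time is
$$
T_{PT}=\alpha_rL/\mathrm{Gap}_{PT}.
$$

Ladders are usually tuned to equalize the exchange ratios. Atchadé et al. (2011) and Syed et al. (2022) justified such rules under idealized local mixing. Woodard et al. (2009), Lee and Shen (2023) and Rudzis (2026) bounded the gap for a given ladder. Štefankovič et al. (2009) showed that an annealing schedule chosen adaptively can be quadratically shorter than a schedule fixed in advance, assuming that every temperature can be sampled. The next algorithm fixes no ladder and makes no such assumption.

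## 3 Self-Tuning PT Algorithm

The state consists of an output sample $x$ and a list $y$ of $N$ replicas. Replica $i$ is a pair $y_i=(z_i,k_i)$ of a point $z_i\in\mathcal X$ and a level $k_i\in\{0,\dots,D\}$. For tempering we take $D=2R$ and $N=26R^2$. We write $y_{-i}$ for the list without replica $i$.

A replica at level $k\ge1$ is treated as an importance sample of weight $2^{-k}$. Any list $y$ then gives rough estimates of the normalizing constants, and an envelope of the estimated density ratios:
$$
\hat Z_y(t)=1+\sum_{j:\,k_j\ge1}2^{-k_j}w_t(z_j),\qquad
W_y(z)=\sup_t\frac{w_t(z)}{\hat Z_y(t)}. \tag{2}
$$
The maximizing $t$ serves as the inverse temperature of a replica at $z$.

We say that $(z,k)$ is *exposed over* $y$ if $k=0$ or $2^k<W_y(z)$. A replica of positive level is thus exposed when adding it more than doubles one of the estimates. Put
$$
\tilde W_y(z)=\sum_{k:\ (z,k)\text{ exposed over }y}2^k .
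$$

A list is *admissible* if it can be ordered so that each replica is exposed over its predecessors. Deleting replicas can only increase $W_y$, so sublists of admissible lists are admissible. Appending an exposed replica also preserves admissibility. Hence admissibility can be tested by repeatedly deleting any replica that is exposed over the remaining ones.

Let $m_0=N$ and $m_k=2^k$ for $k\ge1$. The joint distribution is $\Pi=\pi\otimes\rho$, where
$$
\rho(dy)\propto\mathbf 1\{y\text{ is admissible}\}\prod_{i=1}^Nm_{k_i}\,\pi(dz_i). \tag{3}
$$
It is sampled with a proposal kernel $q$ by the following pseudo code.

> **Algorithm 1. Self-tuning algorithm**
>
> **Initialize** $x,z_1,\dots,z_N$, and set all levels to $0$.
>
> **At each step**, choose $i$ uniformly. With probability $1/2$ do nothing. Otherwise execute one of the following, chosen uniformly.
>
> *(level step)* Draw $k_i$ with probability proportional to $m_k$ among the levels that keep $y$ admissible.
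>
> *(sampling step)* If $y_i$ is exposed over $y_{-i}$, do the following with probability $2^{k_i}/m_{k_i}$. Update $z_i$ by one Metropolis–Hastings step with proposal $q$ and target proportional to $\tilde W_{y_{-i}}\pi$. Then draw $k_i$ with probability proportional to $2^k$ among the levels for which $(z_i,k)$ is exposed over $y_{-i}$.
>
> *(exchange step)* If $k_i=0$, exchange $x$ and $z_i$.

Only the sampling step calls $q$ and evaluates the target at a new point. We measure cost by the number of these calls. The remaining work in a step is $O(DN^2)$ evaluations of (2). For tempering, each is a one-dimensional concave maximization that involves only stored energies.

Coupling replicas through a penalty in their joint distribution appears in distributed replica sampling (Rodinger et al. 2006). Hesselbo and Stinchcombe (1995) proposed one ensemble that is robust for many temperatures. Admissible lists are analogues of the eluder sequences of Russo and Van Roy (2013).

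## 4 Generalization to Auxiliary Variable Methods

Consider any family of measurable functions
$$
w_\lambda:\mathcal X\to[1,2^D],\qquad\lambda\in\Lambda,
$$
that contains the constant $1$, where $D$ is a positive integer. The auxiliary distributions are $\pi_\lambda\propto w_\lambda\pi$, and their normalizing constants are unknown. For measurability, let $\Lambda$ be a separable metric space and let $w_\lambda(x)$ be continuous in $\lambda$.

Algorithm 1 applies with $\lambda$ in place of $t$. Let $N_0$ be the largest number of replicas of positive level in an admissible list. We take any integer $N\ge\max(2,2N_0)$.

### 4.1 The best tuning

For a finite measure $\mu$, let
$$
\mathcal E_\mu(h)=\frac12\iint\big(h(x)-h(x')\big)^2\min\{\mu(dx)q(x,dx'),\ \mu(dx')q(x',dx)\}.
$$
This is the Dirichlet form of the Metropolis–Hastings chain for $\mu$. It is monotone, homogeneous and superadditive in $\mu$.

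A *tuning* is a finite mixture $\bar\pi=\sum_lp_l\pi_{\lambda_l}$, with any members, any number of them and any probabilities. Let $\tau(\bar\pi)\in[1,\infty]$ be the smallest constant such that, for all bounded $h$,
$$
\int(h-\pi(h))^2\,d(\bar\pi+\pi)\le\tau(\bar\pi)\,\mathcal E_{\bar\pi}(h). \tag{4}
$$
The cost of the best tuning is
$$
\tau^*=\inf_{\bar\pi}\tau(\bar\pi),
$$
which we assume finite.

The left side of (4) equals $\iint(h(x)-h(x'))^2\bar\pi(dx)\pi(dx')$. So if the target has probability $p_1$ in the mixture and the chain for $\bar\pi$ has spectral gap $\gamma$, then
$$
\tau(\bar\pi)\le 2/(p_1\gamma).
$$
This is the usual cost of an effective target sample. The same bound holds when $\gamma$ is the gap of simulated tempering on this mixture, by superadditivity and test functions of $x$ alone (Madras and Piccioni 1999).

### 4.2 Total sensitivity

The total sensitivity of the family is
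$$
S=\sup\ \sum_{i=1}^r\ \sup_\lambda\frac{u_iw_\lambda(z_i)}{\sum_{j=1}^ru_jw_\lambda(z_j)}, \tag{5}
$$
where the outer supremum is over all finite sequences of points $z_i$ and weights $u_i>0$. It satisfies $1\le S\le2^D$ and does not depend on $q$. The following bounds are verified in Appendix F.

| Family | $S$ | $N_0$ |
|---|---|---|
| Any family | $\le2^D$ | $\le4^D$ |
| Finite $\Lambda$ | $\le\lvert\Lambda\rvert$ | $\le D\lvert\Lambda\rvert$ |
| Tempering (1) | $\le7\sqrt R$ | $\le13R^2$ |
| $1+(\lambda\cdot\phi(x))^2$, with $\phi(x)\in\mathbb R^d$, $\lvert\phi\rvert\le1$, $\lvert\lambda\rvert^2\le2^D-1$ | $\le d+1$ | $O(d(D+\log d))$ |
| $\prod_{j=1}^d(1+\mathbf 1\{x_j=\lambda_j\})$, with $x,\lambda\in\{0,1\}^d$ | $\ge(4/3)^d$ | $\le d\,2^d$ |

The last two families both have $d$ parameters, and a grid of parameter values has exponential size for both. By the theorems below, the first can be tuned at polynomial cost and the second cannot.

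## 5 Convergence Theorems

Let $P$ be a $\Pi$-reversible kernel with $\Pi=\pi\otimes\rho$, and put $\mathcal D(F)=\langle F,(I-P)F\rangle_\Pi$. We say that $P$ has *marginal relaxation time* at most $K$ if
$$
\int\mathrm{Var}_\pi\big(F(\cdot,y)\big)\,\rho(dy)\le K\,\mathcal D(F)\qquad\text{for all }F\in L^2(\Pi). \tag{6}
$$
In other words, $P$ dominates, as a Dirichlet form, the ideal chain that replaces $x$ by an independent target sample at rate $1/K$.

**Theorem 1.** *Let $\ell=2+\lceil\log_2N\rceil$. For every family, target and proposal, Algorithm 1 has the following properties.*

*(a) It is reversible with respect to $\Pi$.*

*(b) From every state, a step calls $q$ with probability at most $c=S/(2N)$.*

*(c) Inequality (6) holds with $K=3600\,N\ell\,\tau^*$.*

*The mean number of proposals in $K$ steps is therefore at most*
$$
cK=1800\,S\,\ell\,\tau^*.
$$

*Proof.* See Appendix A. ∎

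The algorithm uses neither $\tau^*$ nor any information about which tunings are good. With the smallest allowed $N$, we have $\ell=O(\log(2D|\Lambda|))$ for a finite family and $\ell=O(D)$ for every family.

**Theorem 2.** *Start Algorithm 1 with $x,z_1,\dots,z_N$ independent, each with a distribution bounded by $B\pi$. Put $H=(N+1)(D+1+\log B)$. For measurable $f:\mathcal X\to[0,1]$, let $\bar f_n=n^{-1}\sum_{j=1}^nf(x^{(j)})$. Then*
$$
\mathbb P\big(|\bar f_n-\pi(f)|\ge\varepsilon\big)\le2\exp\Big(H-\frac{n\varepsilon^2}{4K}\Big),
\qquad
\|\mathbb P(x^{(n)}\in\cdot)-\pi\|_{TV}\le\frac{\sqrt{2KH}}{n^{1/4}}.
$$
*If the chain starts from $\Pi$, then $\mathrm{Var}(\bar f_n)\le2K\,\mathrm{Var}_\pi(f)/n$.*

*Proof.* See Appendix B. ∎

In particular, the output is ergodic and satisfies the strong law of large numbers for bounded functions. On a finite space all points may start at $x_0$, with $B=1/\pi(x_0)$.

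The factor $S$ cannot be improved for any family. To state this, extend the functions $w_\lambda$ to $\mathcal X\times\{0,1\}$ by ignoring the second coordinate, which we call the bit. This changes neither $S$ nor $N_0$. The algorithms considered may know the target and the family. They access $q$ only by drawing from $q(z,\cdot)$ at points $z$ that they hold, and they obtain new points only in this way.

**Theorem 3.** *For every family and all sufficiently large $\tau$, there are a finitely supported target on $\mathcal X\times\{0,1\}$, a point $x_0$ of maximal probability, and finitely many symmetric proposals, each with $\tau^*\le\tau$, for which the following hold.*

*(a) Suppose an algorithm, adaptive or not, starts from $x_0$ and makes at most $n$ calls. If its output is within total variation distance $1/4$ of the target for each proposal, then $n\ge S\tau/96$.*

*(b) Suppose an AVM is reversible with respect to the same $\pi\otimes\rho$ for each proposal, and $\rho$ gives positive probability to the event that all auxiliary points have bit $0$. Suppose that from every state a step makes at most one call, with probability at most $c$, by a rule that does not depend on the proposal. If (6) holds for each proposal, then $cK\ge S\tau/48$.*

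*Proof.* See Appendix C. ∎

Algorithm 1 belongs to the class in (b), so Theorem 1 is optimal up to a factor $O(\ell)$.

The burn-in in Theorem 2 is polynomial in $N$, and we have no general polynomial bound on $N_0$ in terms of $S$ and $D$. On finite spaces, adaptation removes the dependence on $N_0$.

**Theorem 4.** *Let $\mathcal X$ be finite. For every family there is an adaptive algorithm with the following property. Given $x_0$, $\varepsilon\in(0,1)$, $B\ge1/\pi(x_0)$ and $\tau\ge\tau^*$, it outputs a sample within total variation distance $\varepsilon$ of $\pi$. Its mean number of proposals is at most*
$$
\mathrm{poly}\big(S,\ D,\ \log|\mathcal X|,\ \log B,\ 1/\varepsilon\big)\cdot\tau,
$$
*where the polynomial is universal.*

*Proof.* See Appendix D. ∎

Markov's inequality turns this mean bound into a deterministic one. Thus, when $D$, $\log|\mathcal X|$ and $\log B$ are polynomial in the problem size, Theorems 3 and 4 give a criterion: **the best tuning can be matched with polynomial overhead in proposals if and only if $S$ is polynomial.**

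Finally, we apply these results to tempering.

**Theorem 5.** *The self-tuning PT algorithm satisfies (6) with*
$$
cK\le C\sqrt R\,\log(2R)\,\tau^*,
$$
*where $C$ is universal. If $U$ takes every value in $[0,R]$, then $S\ge\sqrt R/3$, so the factor $\sqrt R$ is necessary in the sense of Theorem 3.*

*Moreover, let $q$ be the average of $J$ symmetric proposals. For every PT algorithm that uses one of these proposals at each temperature and whose exchange ratios are at least $\alpha>0$,*
$$
\tau^*\le\frac{4JL}{\alpha}\,T_{PT}.
$$

*Proof.* See Appendix E. ∎

The comparison holds simultaneously for all such ladders, all numbers of temperatures and all assignments of the $J$ proposals. These correspond to the three kinds of parameters adapted by Araki and Ikeda (2012).

## 6 Conclusions

We have shown that the total sensitivity of a family of auxiliary distributions determines the price of tuning it. A time-homogeneous reversible chain pays this price up to a logarithm. On finite spaces, the same quantity decides whether tuning from a single point is possible with polynomial overhead.

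Our bounds count proposals. The other work of Algorithm 1 is polynomial when $N$ and $D$ are polynomial and (2) can be computed efficiently, as for tempering. The algorithm of Theorem 4 may need exponential computation between proposals. We have not optimized the constants or run numerical experiments. It remains open whether the factor $\log N$ is necessary and how to treat unbounded density ratios.

## Appendix

### A Proof of Theorem 1

**Notation.** Fix $i$ and an admissible list $y'=y_{-i}$. Let $A(z)$ be the set of levels $k$ for which adding $(z,k)$ to $y'$ gives an admissible list. Let $A_0(z)$ be the set of levels for which $(z,k)$ is exposed over $y'$. Then $0\in A_0(z)\subset A(z)$. By (3), there is a measure $\rho'$ on admissible lists of $N-1$ replicas such that
$$
\rho(dy)=\rho'(dy')\,\pi(dz_i)\,m_{k_i}\mathbf 1\{k_i\in A(z_i)\}.
$$
Write $\tilde W=\tilde W_{y'}$. If $k$ is the largest element of $A_0(z)$, then $2^{k+1}\ge W_{y'}(z)$. Hence
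$$
\tilde W\ge\max\{1,\ W_{y'}/2\}. \tag{7}
$$

**Reversibility.** The level step is a Gibbs update. The exchange step is an involution that preserves $\Pi$, because points at level $0$ do not affect admissibility.

Let $T$ be the Metropolis–Hastings kernel for $\tilde W\pi$. Given $x$ and $y'$, the stationary flow of an executed sampling step between exposed pairs is proportional to
$$
\tilde W(z)\pi(dz)T(z,dz')\ \frac{2^k}{\tilde W(z)}\ \frac{2^{k'}}{\tilde W(z')}. \tag{8}
$$
This is symmetric, which proves (a).

**Cost.** Apply (5) to the replicas of positive level, with $u_j=2^{-k_j}$. Each of them that is exposed over the others contributes more than $1/2$, so there are at most $2S$ such replicas. Each replica of level $0$ executes its sampling step with probability $1/N$. A step therefore calls $q$ with probability at most $(2S+1)/(6N)\le S/(2N)$. This proves (b).

**The Dirichlet form.** It suffices to prove (c) for bounded $F$. With $i$ and $y'$ fixed, write $F_k(x,z)$ for the value of $F$ when $y_i=(z,k)$. Define two averages over the level:
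$$
\bar F(x,z)=\frac{\sum_{k\in A(z)}m_kF_k(x,z)}{\sum_{k\in A(z)}m_k},\qquad
h(x,z)=\frac{\sum_{k\in A_0(z)}2^kF_k(x,z)}{\tilde W(z)}.
$$
Let $\|\cdot\|$ and $\mathrm{Var}$ refer to $x\sim\pi$, with $z$ fixed. Put
$$
V(z)=\sum_{k\in A(z)}m_k\|F_k-\bar F\|^2,\qquad e_1=\int V\,d\pi,
$$
$$
e_2=\int\mathcal E_{\tilde W\pi}\big(h(x,\cdot)\big)\pi(dx),\qquad
e_3=\frac12\iint\big(F_0(x,z)-F_0(z,x)\big)^2\pi(dx)\pi(dz).
$$
The level step contributes $e_1$ to the Dirichlet form and the exchange step contributes $Ne_3$. By (8) and Jensen's inequality, the sampling step contributes at least $e_2$. Thus
$$
\sum_i\int(e_1+e_2+e_3)\,\rho'(dy')\le6N\,\mathcal D(F). \tag{9}
$$
Since $1\le2^k\le m_k$, the definition of $V$ and Jensen's inequality also give
$$
\|F_0-\bar F\|^2\le V,\qquad\tilde W\,\|h-\bar F\|^2\le V. \tag{10}
$$

**Dividing a configuration among its replicas.** Fix a tuning $\bar\pi=w\pi$ with $\tau=\tau(\bar\pi)<\infty$. Then $w=\sum_lb_lw_{\lambda_l}$ with $b_l=p_l/\pi(w_{\lambda_l})$, and $\sum_lb_l\le1$. For a list $y$, put
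$$
v_j=2^{-k_j}w(z_j)\mathbf 1\{k_j\ge1\},\qquad M(y)=1+\sum_jv_j .
$$
By (2),
$$
w\le W_y\sum_lb_l\hat Z_y(\lambda_l)\le M(y)\,W_y .
$$
Writing $M'=M(y')\ge1$, we obtain from (7)
$$
w\le2M'\tilde W,\qquad(1+w)/M'\le3\tilde W. \tag{11}
$$

For an admissible list of $N$ replicas, with $M=M(y)$, define
$$
\theta_j=\begin{cases}2/(NM)&\text{if }k_j=0,\\ v_j/M&\text{if }k_j\ge1\text{ and }v_j\ge M/N,\\ 0&\text{otherwise.}\end{cases}
$$
Each $\theta_j$ is at most $1$. At least $N/2$ replicas have level $0$, so they contribute at least $1/M$ in total. At most $N/2$ have positive level, so the omitted $v_j$ sum to at most $M/2$. Therefore, in every admissible configuration,
$$
\sum_j\theta_j\ge\tfrac12. \tag{12}
$$

Now regard $\theta_i$ as a function $\theta(z,k)$ of $y_i$, with $y'$ fixed, and let $r=w(z)/M'$. We have $m_0\theta(z,0)=2/M'$. For $k\ge1$,
$$
m_k\theta(z,k)\le\frac{w(z)}{M'+2^{-k}w(z)}\le\min\{2^k,r\},
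$$
and $\theta(z,k)=0$ unless $2^k\le Nr$. The terms with $2^k\le r$ sum to at most $2r$. At most $\lceil\log_2N\rceil$ levels satisfy $r<2^k\le Nr$. Hence
$$
\sum_{k\in A(z)}m_k\theta(z,k)\le\ell\,\frac{1+w(z)}{M'}. \tag{13}
$$
The same factor $M'$ appears in (11) and (13). It will cancel, so inaccurate estimates of the normalizing constants cause no loss.

**The estimate for one replica.** Use
$$
\mathrm{Var}\,F_k\le3\|F_k-\bar F\|^2+3\|\bar F-h\|^2+3\,\mathrm{Var}\,h .
$$
By (10), (11) and (13),
$$
G:=\int\sum_{k\in A(z)}m_k\theta(z,k)\,\mathrm{Var}\,F_k\ \pi(dz)
\le(3+9\ell)e_1+\frac{3\ell}{M'}\int\mathrm{Var}\,h\ d(\pi+\bar\pi). \tag{14}
$$
Let $a(x)=\int h(x,z)\pi(dz)$. Apply (4) to $h(x,\cdot)$, integrate over $x$, and use (11):
$$
Q:=\int\|h(\cdot,z)-a\|^2\,(\pi+\bar\pi)(dz)\le2M'\tau e_2. \tag{15}
$$

By (10) and $\tilde W\ge1$, the norm of $F_0(x,z)-a(x)$ in $L^2(\pi\otimes\pi)$ is at most $2\sqrt{e_1}+\sqrt Q$. Compare $a(x)$ with $a(z)$ through $F_0(x,z)$ and $F_0(z,x)$. The triangle inequality gives
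$$
\sqrt{2\,\mathrm{Var}\,a}\le\sqrt{2e_3}+4\sqrt{e_1}+2\sqrt Q,
$$
so $\mathrm{Var}\,a\le3e_3+24e_1+6Q$. Since $\pi+\bar\pi$ has mass $2$,
$$
\int\mathrm{Var}\,h\ d(\pi+\bar\pi)\le2Q+4\,\mathrm{Var}\,a\le26Q+96e_1+12e_3 .
$$
Substituting this and (15) into (14) yields
$$
G\le(3+297\ell)e_1+156\,\ell\tau e_2+36\,\ell e_3\le300\,\ell\tau\,(e_1+e_2+e_3).
$$

Finally, by (12) and (9),
$$
\int\mathrm{Var}_\pi\big(F(\cdot,y)\big)\rho(dy)\le2\sum_i\int G\,\rho'(dy')\le3600\,N\ell\,\tau\,\mathcal D(F).
$$
Taking the infimum over tunings proves (c). ∎

### B Proof of Theorem 2

The kernel $P$ is lazy and reversible, hence nonnegative definite. Inner products and norms in this appendix refer to $\Pi$.

Let $g=f-\pi(f)$, regarded as a function of $(x,y)$. For $\|F\|_2=1$, put $F^\circ(y)=\int F(x,y)\pi(dx)$. Since $g$ is orthogonal to functions of $y$ and $|g|\le1$, inequality (6) gives
$$
|\langle g,F^2\rangle|\le\|F-F^\circ\|_2\,\|F+F^\circ\|_2\le2\sqrt{K\mathcal D(F)}. \tag{16}
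$$

The normalizing constant of (3) is at most $(N+2^{D+1})^N$, and the lists with all levels $0$ have total weight $N^N$. The initial density $u$ with respect to $\Pi$ therefore satisfies
$$
u\le B^{N+1}2^{(D+1)N}\le e^H .
$$

**Concentration.** We use the standard Feynman–Kac argument; see Guillin et al. (2009) for its continuous-time form. Let $A_s=e^{sg/2}Pe^{sg/2}$. By Jensen's inequality and (16),
$$
\|A_s\|=\sup_{\|F\|_2=1}\frac{1-\mathcal D(F)}{\langle e^{-sg},F^2\rangle}
\le\sup_{\|F\|_2=1}\exp\Big(2|s|\sqrt{K\mathcal D(F)}-\mathcal D(F)\Big)\le e^{Ks^2}.
$$
Hoeffding's lemma gives $\pi(e^{sg})\le e^{s^2/8}$. Hence
$$
\mathbb E_\Pi\exp\Big(s\sum_{j=1}^ng(x^{(j)})\Big)=\langle e^{sg/2},A_s^{n-1}e^{sg/2}\rangle\le e^{nKs^2}.
$$
Take $s=\pm\varepsilon/(2K)$ in Markov's inequality and multiply by $e^H$. This proves the first bound.

**Total variation.** Write $P=(I+P_0)/2$ with $P_0$ a reversible Markov kernel, and let $\beta_j=2^{-n}\binom nj$. Then
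$$
(I-P)P^n=\tfrac12\sum_j(\beta_j-\beta_{j-1})P_0^j
$$
has norm at most $\max_j\beta_j\le n^{-1/2}$ on $L^1(\Pi)$.

The probability density $v=(1+P^nu)/2$ satisfies $|\log v|\le H$. From $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$ we get
$$
\mathcal D(\sqrt v)\le\tfrac14\langle(I-P)v,\log v\rangle\le\frac H{8\sqrt n}.
$$
By (16), $|\langle g,P^nu\rangle|=2|\langle g,v\rangle|\le\sqrt{2KH}\,n^{-1/4}$. Taking indicators for $f$ proves the second bound.

**Variance.** Let $F=\sum_{j=0}^{n-1}P^jg$. Nonnegative definiteness gives $\mathcal D(F)=\langle F,g-P^ng\rangle\le\langle F,g\rangle$. By (6),
$$
\langle F,g\rangle^2\le K\,\mathrm{Var}_\pi(f)\,\mathcal D(F).
$$
Therefore $n\,\mathrm{Var}(\bar f_n)\le2\langle F,g\rangle\le2K\,\mathrm{Var}_\pi(f)$. ∎

### C Proof of Theorem 3

Merging repeated points does not change the sum in (5). We can therefore choose distinct points $z_1,\dots,z_r$, probabilities $u_1\ge\dots\ge u_r>0$ and parameters $\lambda_i$ such that
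$$
\sigma_i=\frac{u_iw_{\lambda_i}(z_i)}{\sum_ju_jw_{\lambda_i}(z_j)}
\qquad\text{satisfy}\qquad\sum_i\sigma_i\ge S/2 .
$$
Let $\pi(z_i,b)=u_i/2$ for $b\in\{0,1\}$, and let $x_0=(z_1,0)$. Put $\delta=24/\tau$, and suppose $\tau$ is so large that $\delta\le u_r/r$ and $\delta\le\min_i\sigma_i$.

For $1\le j\le r$, define $q_j$ as follows. With probability $1/2$, replace the first coordinate by a uniformly chosen $z_i$ and keep the bit. Otherwise, flip the bit with probability $\delta/\sigma_j$ if the first coordinate is $z_j$, and stay in all other cases. Let $q_0$ be the same kernel without flips.

Under $q_j$, take $\bar\pi=(\pi+\pi_{\lambda_j})/2$. Since $\bar\pi(z_j,b)\ge\sigma_j/4$, the edge joining $(z_j,0)$ and $(z_j,1)$ has conductance at least $\delta/8$. Every edge between states with the same bit has conductance at least $u_r/(8r)\ge\delta/8$. Any two states are joined by at most three such edges, so
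$$
(h(x)-h(x'))^2\le(24/\delta)\,\mathcal E_{\bar\pi}(h).
$$
Integrating against $\bar\pi\otimes\pi$ shows that $\tau^*\le\tau$.

For nonnegative numbers $n_j$ with $\sum_jn_j\le n$, some $j$ satisfies $n_j/\sigma_j\le2n/S$. For this $j$,
$$
n_j\,\frac{\delta}{2\sigma_j}\le\frac{n\delta}S. \tag{17}
$$

**(a)** Run the algorithm with $q_0$, stopping it after at most $n$ calls. Let $n_j$ be its mean number of calls at $(z_j,0)$. The runs with $q_0$ and $q_j$ can be coupled until the first flip, whose probability is at most the left side of (17). The output has bit $1$ only if a flip occurs, and accuracy requires that it have bit $1$ with probability at least $1/4$. Hence $n\ge S/(4\delta)=S\tau/96$.

**(b)** Let $F$ be the indicator that all points, including $x$, have bit $0$. The left side of (6) equals $\Pi(F)/2>0$. Let $n_j$ be the probability of a call at $(z_j,0)$ in one step from $\Pi$ conditioned on $F=1$. These numbers do not depend on the proposal and sum to at most $c$.

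Leaving $\{F=1\}$ requires a flip. By (17), some proposal therefore has $\mathcal D(F)\le\Pi(F)\,c\delta/S$. Inequality (6) gives $cK\ge S/(2\delta)=S\tau/48$. ∎

### D Proof of Theorem 4

Let $\mathcal C$ be the set of nonzero finite nonnegative combinations of the $w_\lambda$. A ratio of sums is at most the largest ratio of their terms, so (5) is unchanged when the inner supremum is taken over $\mathcal C$. In this appendix $\|\cdot\|$ is the supremum norm on $\mathcal X$.

We need two lemmas. Their reweighting and leave-one-out arguments are related to those used for leverage scores by Cohen et al. (2015).

**Lemma 1.** *Let $f_1,\dots,f_n\in\mathcal C$ and $f=\sum_if_i$. Then $\sum_i\|f_i/f\|\le S$. Moreover, there is $W\in\mathcal C$ such that, for every probability $\nu$ on $\mathcal X$, at least $n/(2S)$ indices satisfy*
$$
\|f_i/W\|\le2S\,\nu(f_i/W). \tag{18}
$$

*Proof.* Let $z_i$ maximize $f_i/f$. The stochastic matrix with entries $f_j(z_i)/f(z_i)$ has a positive stationary vector $\eta$. With $u_i=\eta_i/f(z_i)$ we have $\sum_iu_if_j(z_i)=\eta_j$. The $i$th term of (5) is then at least $u_if_i(z_i)/\eta_i=\|f_i/f\|$. This proves the first claim.

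For $b$ in the probability simplex, put $W_b=\sum_ib_if_i$. Map $b$ to the probability vector proportional to $(1/\|f_i/W_b\|)_i$. This map is continuous, so it has a fixed point by Brouwer's theorem. At the fixed point the numbers $\|b_if_i/W_b\|$ are equal, and hence are at most $S/n$.

Take $W=W_b$. The numbers $\nu(b_if_i/W)$ sum to $1$ and are at most $S/n$. At least $n/(2S)$ of them are therefore at least $1/(2n)$, and these indices satisfy (18). ∎

**Lemma 2.** *Let $m=\lceil4S\rceil$ and $d=m(\lfloor\log_2|\mathcal X|\rfloor+1)$. There is a set $\mathcal N\subset\mathcal C$ with $|\mathcal N|\le(|\mathcal X|(D+1))^d$ such that every $w\in\mathcal C$, after rescaling, satisfies $f/(2m)\le w\le2mf$ for some $f\in\mathcal N$.*

*Proof.* Rescale $w$ so that $1\le w\le2^D$. Say that $z_1,\dots,z_m$ cover $z$ if
$$
\frac{f(z)}{w(z)}\le\sum_{i=1}^m\frac{f(z_i)}{w(z_i)}\qquad\text{for all }f\in\mathcal C .
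$$
Apply (5) to any $m+1$ points with weights $1/w$. A point not covered by the others contributes more than $1/2$, so at most half of the points are not covered.

Draw the $m+1$ points independently and uniformly from a set $Y$. By exchangeability, some $m$ points cover at least half of $Y$. Repeating this on the uncovered set gives $d$ points, in groups of $m$, such that every point of $\mathcal X$ is covered by a group.

Encode $w$ by these points and the values of $\lfloor\log_2w\rfloor$ at them. Two functions with the same code are within a factor $2$ at these points, and hence within a factor $2m$ everywhere. Choose one function for each code that occurs. ∎

**The algorithm.** Put $H_0=D+\log B$ and
$$
C_0=8m^2S^2,\qquad r_0=1+2S\log|\mathcal N|,
$$
$$
n_1=\lceil2C_0^2\log(8r_0/\varepsilon)\rceil,\qquad T=64\,C_0H_0\tau/\varepsilon^2 .
$$
A *run* for $W\in\mathcal C$ draws $t$ uniformly from $[0,T]$ and makes a Poisson$(t)$ number of Metropolis–Hastings steps for $W\pi$, starting at $x_0$.

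Initially no member of $\mathcal N$ is marked. In round $s$, apply Lemma 1 to the unmarked members to obtain $W_s$. Make $n_1$ independent runs for $W_s$. Let $\nu_s$ be the law of an endpoint and $\hat\nu_s$ the empirical law of the endpoints. Mark the members that satisfy (18) with $W_s$ and $\hat\nu_s$.

Each round marks a fraction at least $1/(2S)$ of the unmarked members, so there are at most $r_0$ rounds. By Lemma 2, every $w\in\mathcal C$ then has a round $s$ with
$$
\|w/W_s\|\le8m^2S\,\hat\nu_s(w/W_s). \tag{19}
$$

We next combine the rounds. Take $w_1,\dots,w_n\in\mathcal C$ and a probability vector $b$, and put $w=\sum_ib_iw_i$. Lemma 1 and (19) give, for some $s$,
$$
\sum_ib_i\|w_i/W_s\|\le S\,\|w/W_s\|\le C_0\sum_ib_i\,\hat\nu_s(w_i/W_s).
$$
By the finite minimax theorem, there is a probability vector $u$ on the rounds such that
$$
\sum_su_s\|w/W_s\|\le C_0\sum_su_s\,\hat\nu_s(w/W_s) \tag{20}
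$$
holds for each of $w_1,\dots,w_n$. By compactness of the simplex, one vector $u$ satisfies (20) for all $w\in\mathcal C$. The algorithm chooses such a vector, which requires no proposals.

Finally, it makes up to $n_1$ independent attempts of the following kind. Choose $s$ with probability proportional to $u_s\|1/W_s\|$. Make a new run for $W_s$, and accept its endpoint $z$ with probability $1/(W_s(z)\|1/W_s\|)$. The output is the first accepted point, or $x_0$ if there is none.

The mean number of proposals is at most $(r_0+1)n_1T$, which has the stated form.

**Accuracy.** Fix a tuning $\bar\pi=\bar w\pi$ with $\tau(\bar\pi)\le2\tau$. Apply Hoeffding's inequality in each round, conditionally on the past. With probability at least $1-\varepsilon/4$,
$$
\hat\nu_s(w/W_s)\le\nu_s(w/W_s)+\frac{\|w/W_s\|}{2C_0}
$$
for all rounds $s$ and both $w\in\{1,\bar w\}$. Condition on a history for which this holds.

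Let $f_s=d\nu_s/d(W_s\pi)$ and $f=\sum_su_sf_s$. Then (20) gives
$$
\sum_su_s\|w/W_s\|\le2C_0\,\pi(wf),\qquad w\in\{1,\bar w\}. \tag{21}
$$
An accepted point has law $f\pi/\pi(f)$. By (21) with $w=1$, each attempt succeeds with probability at least $1/(2C_0)$. All attempts fail with probability at most $\varepsilon/4$.

It remains to show that $f$ is nearly constant. The continuous-time chain for $W_s\pi$ has initial relative entropy at most $H_0$. This entropy decreases at a rate at least four times the Dirichlet form of the square root of the density. The map $f\mapsto\mathcal E_\mu(\sqrt f)$ is convex and homogeneous. Averaging over time, as in Balasubramanian et al. (2022), therefore gives
$$
\mathcal E_{W_s\pi}(\sqrt{f_s})\le\frac{H_0}{4T}.
$$
Using convexity again, monotonicity in the measure, and (21), we obtain
$$
\mathcal E_{\bar\pi}(\sqrt f)\le\frac{H_0}{4T}\sum_su_s\|\bar w/W_s\|\le\frac{C_0H_0}{2T}\,\bar\pi(f).
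$$

Put $a=\pi(\sqrt f)$. By (4) and the choice of $T$,
$$
\int(\sqrt f-a)^2\,d(\bar\pi+\pi)\le\frac{\varepsilon^2}{64}\,\bar\pi(f).
$$
The triangle inequality in $L^2(\bar\pi)$ now gives $\bar\pi(f)\le4a^2\le4\pi(f)$. Hence $F=\sqrt{f/\pi(f)}$ satisfies $\mathrm{Var}_\pi F\le\varepsilon^2/16$. As in (16),
$$
\|F^2\pi-\pi\|_{TV}\le2\sqrt{\mathrm{Var}_\pi F}\le\varepsilon/2 .
$$
Adding the two failure probabilities completes the proof. ∎

### E Proof of Theorem 5

The first part follows from Theorems 1 and 3 and the bounds for tempering in Appendix F. For the second part we use a permutation-invariant test function, in the spirit of the comparison of swapping and tempering by Zheng (2003).

Let $\bar\pi=L^{-1}\sum_l\pi_{t_l}$. For bounded $h$, put
$$
a_l=\pi_{t_l}(h),\qquad V_l=\mathrm{Var}_{\pi_{t_l}}h,\qquad V=\sum_lV_l .
$$
The function $\sum_lh(x_l)$ has variance $V$ and is unchanged by exchanges. Its PT Dirichlet form is $\alpha_r$ times the sum of the $L$ local Dirichlet forms of $h$. Each local form is at most $2V_l$, so $T_{PT}\ge1/2$. Each local proposal is at most $Jq$, so
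$$
\mathrm{Gap}_{PT}\,V\le\alpha_rJ\sum_l\mathcal E_{\pi_{t_l}}(h)\le\alpha_rJL\,\mathcal E_{\bar\pi}(h).
$$
That is, $V\le JT_{PT}\,\mathcal E_{\bar\pi}(h)$.

The exchange ratio at levels $l,l+1$ is the mass of $\min\{\pi_{t_l}\otimes\pi_{t_{l+1}},\ \pi_{t_{l+1}}\otimes\pi_{t_l}\}$. The first marginal of this measure is at most $\omega_l=\min\{\pi_{t_l},\pi_{t_{l+1}}\}$, so $\omega_l$ has mass at least $\alpha$. Integrating
$$
(a_l-a_{l+1})^2\le2(h-a_l)^2+2(h-a_{l+1})^2
$$
against $\omega_l$ gives $\alpha(a_l-a_{l+1})^2\le2(V_l+V_{l+1})$. By the Cauchy–Schwarz inequality, $(a_l-a_1)^2\le4(L-1)V/\alpha$. Therefore
$$
\int(h-\pi(h))^2\,d(\bar\pi+\pi)\le2V+\frac{4(L-1)}\alpha V\le\frac{4JL}\alpha\,T_{PT}\,\mathcal E_{\bar\pi}(h).
$$
The constant on the right is at least $1$, so it bounds $\tau(\bar\pi)$. ∎

### F Bounds for the Examples

Throughout, the replicas of positive level in an admissible list are added in an admissible order. A *witness* for a new replica $(z,k)$ is a parameter $\lambda$ with $2^{-k}w_\lambda(z)>\hat Z(\lambda)$.

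**General and finite families.** Each replica increases every $\hat Z(\lambda)$ by at least $2^{-D}$, while a witness has $\hat Z(\lambda)<2^{D-1}$. Hence $N_0\le4^D$. The estimate at a witness doubles, so each $\lambda$ is a witness at most $D$ times and $N_0\le D|\Lambda|$. Replacing the inner supremum in (5) by a sum gives $S\le|\Lambda|$.

**Tempering.** Write $s=1-t$ and $\psi(s)=\log\sum_iu_ie^{sU(z_i)}$. If $\psi'$ is constant, the sum in (5) is $1$. Otherwise $\psi'$ is strictly increasing, with values in $[0,R]$.

We use the convexity idea of Štefankovič et al. (2009). Cut $[0,1]$ at the multiples of $1/\lceil\sqrt R\rceil$ and at the points where $\psi'$ is a multiple of $\sqrt R$. There are at most $5\sqrt R$ cut points, including $0$ and $1$. On each resulting interval $[a,b]$, the function $\psi$ lies below its chord by at most
$$
(b-a)(\psi'(b)-\psi'(a))/4\le1/4 .
$$
Thus $e^{sU-\psi(s)}$ is at most $e^{1/4}$ times the larger of its values at $a$ and $b$. Summing over the cut points gives $S\le5e^{1/4}\sqrt R\le7\sqrt R$.

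For the lower bound, take $U(z_j)=j\sqrt R$ and $u_j=e^{-j^2/2}$ for integers $0\le j\le\sqrt R$. With $s=i/\sqrt R$, the $i$th ratio in (5) is at least $1/\sum_{j\in\mathbb Z}e^{-j^2/2}>1/3$. Hence $S\ge\sqrt R/3$.

To bound $N_0$, round a witness $s$ down to a multiple $s'$ of $1/R$. Then $e^{sU}/e\le e^{s'U}\le e^{sU}$. The new replica multiplies the estimate at $s'$ by more than $1+1/e$, and that estimate was below $e^R$. Each of the $R+1$ values of $s'$ therefore occurs at most $3.2R+1$ times, which gives $N_0\le13R^2$.

**Quadratic weights.** The $i$th term of (5) is at most $u_i/\sum_ju_j$ plus the leverage score of $\sqrt{u_i}\,\phi(z_i)$. Leverage scores sum to at most $d$, so $S\le d+1$.

Let $\Sigma=2^{-D-1}I+\sum_j2^{-k_j}\phi(z_j)\phi(z_j)^T$, summed over the predecessors of a new replica. Since $k\ge1$, a witness satisfies
$$
2^{-k}(\lambda\cdot\phi(z))^2>\lambda^T\Sigma\lambda .
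$$
By the matrix determinant lemma, each new replica at least doubles $\det\Sigma$. Hence $2^{N_0}\le(1+2^DN_0)^d$, and $N_0=O(d(D+\log d))$.

**Product weights.** Use all points of $\{0,1\}^d$ with equal weights, and take $\lambda=z_i$ in the $i$th term of (5). Each term is at least $(2/3)^d$, so $S\ge(4/3)^d$. Adjoining the constant function cannot decrease $S$. It is never a witness, so $N_0\le d\,2^d$. ∎
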